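# Worst-Case Error Amplification of k-Hop Observers under Directed Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $k$-hop observer lets the agents within $k$ hops of a given agent estimate its state by comparing estimates with their in-neighbors. This paper determines how much such an observer can amplify bounded disturbances when the directed communication graph switches. The correction term has slope between $1$ and a constant $\Lambda$, and an agent entering the $k$-hop neighborhood copies its initial estimate from an in-neighbor. For $k\ge3$, $N\ge 8k$ agents, in-degrees at most $\Delta$, dwell time $\tau$, and arrival rate $\nu$ into the neighborhood, the worst-case amplification is
$$\big(\Delta+\min\{1/\tau,\ \Delta N+\nu\}\big)^{k-2},$$
up to factors depending only on $k$ and $\Lambda$. Thus, for fixed $k$ and no arrivals, it stays polynomial in $N$ under arbitrarily fast switching. Without a degree bound, such switching squares it, from order $N^{k-2}$ to order $N^{2k-4}$. For a linear correction and $\Delta=o(N)$, its value under such switching is asymptotically $(\Delta N/(k-2))^{k-2}$. The result also yields a gain condition under which a $k$-hop Prescribed Performance State Observer with small initial error stays in a funnel that is never reset. For constant funnels, finite dwell time and $\Delta\ge2$, this condition is necessary up to a constant factor.

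## I. Introduction

Cooperative tasks in multi-agent systems often couple agents that do not communicate directly. The $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) of Zaccherini, Liu and Dimarogonas [1], [2] supplies the missing states. Every agent two to $k$ hops away from an observed agent keeps an estimate, and prescribed performance control [3] confines the local disagreements between estimates to a funnel.

In [1], the graph is directed and switching, so agents enter and leave the set of estimators. Switches are handled by reopening the funnel and imposing a dwell time; funnels are also reconfigured in [4]. When the admissible graphs are unknown, the design in [1] uses a singular value bound of order $N^{-(N-3)}$, which does not involve $k$.

This paper asks what the hop limit is worth under switching. At each instant, every estimator is joined to the observed agent by a path of length at most $k$. On a fixed graph, this limits how much errors accumulate. Under switching, a path may disappear long before a correction has traveled along it, and the union of the graphs may contain paths of length $N-1$.

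To the best of our knowledge, existing convergence estimates do not settle the question. The disturbance gains of Shi and Johansson [5] cover general jointly connected digraphs, but they need a dwell time and are exponential in $N$. Estimates in terms of depth assume a fixed layering of the agents [6], or a fixed rooted digraph with persistently excited links [7]. The discrete-time evidence is negative: equal-neighbor consensus on changing graphs can take exponential time [8], and so can a random walk on a changing star, whose diameter is always two [9].

We show that in continuous time the hop limit does survive switching, and we find the cost. The contributions are the following.

- In contrast to [5]–[7], the bounds allow the layers and paths to change at every switch, and they are matched by lower bounds. For $k\ge3$, $N\ge8k$ and corrections with slope in $[1,\Lambda]$, one formula gives the amplification for all in-degrees, dwell times and arrival rates, up to factors depending on $k$ and $\Lambda$ (Theorem 1).
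- For the linear correction and fixed $k$, leading constants are identified (Theorem 2). On trees, the worst-case amplification is $k-1$ without switching. It is asymptotic to $(N/(k-2))^{k-2}$ under arbitrary switching without arrivals, and to $(k-1)!/\tau^{k-2}$ as $\tau\to0$ with unrestricted arrivals and $N\ge 3k-3$.
- Unlike [1], [4], we consider a funnel that is never reset. Given a disturbance bound and small initial errors, we obtain a sufficient gain for the $k$-hop PPSO. For constant funnels, finite dwell time and $\Delta\ge2$, it is sharp up to a constant factor (Theorem 3).

The main upper bound compares the errors with a moving envelope and sums the logarithms of the gaps. Taking logarithms of a positive solution is a classical device [10], [11]. The lower bounds rotate short relay chains, in the spirit of the changing star of [9].

Section II states the problem. Sections III and IV derive upper and lower bounds, which Section V combines. Section VI treats the $k$-hop PPSO, Section VII gives an example, and Section VIII concludes. The lemmas are proved in the Appendix.

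## II. Preliminaries and Problem Setting

**Notation:** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbf 1$ is the vector of ones. We set $1/0=\infty$ and $1/\infty=0$. Throughout, $3\le k<N$ and
$$p:=k-2 .$$
States are scalar, as in the analysis of [1].

### A. Communication graph

The $N$ agents communicate over a simple digraph $\mathcal G(t)$ with in-degrees at most $\Delta$, where $1\le\Delta\le N-1$. The signal $\mathcal G(\cdot)$ is right-continuous and piecewise constant, with finitely many switches on bounded intervals.

Fix an observed agent $i$. Let $\mathcal S(t)$, $\mathcal O(t)$ and $\mathcal R(t)$ be the sets of agents whose distance from $i$ is $1$, between $2$ and $k$, and between $1$ and $k-1$, respectively. The set $\mathcal O(t)$ is the $k$-hop out-neighborhood and is assumed nonempty. We call its elements *members*.

For a member $j$, let $\mathcal U_j(t)$ be its set of in-neighbors in $\mathcal O\cup\mathcal S$. Choose a *parent* $\pi(j)\in\mathcal U_j\cap\mathcal R$ that is one hop closer to $i$.

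### B. State estimates and arrivals

The observed state obeys $\dot x=f(x)+\omega(t)$, where $f$ is locally Lipschitz and the bounded signal $\omega$ collects the input and disturbance terms. We assume that $x$ exists for all $t\ge0$.

Agents in $\mathcal S$ relay $x$ exactly. Member $j$ holds an estimate $\hat x_j$ with error $y_j=\hat x_j-x$. Set $y_j=0$ for non-members. The disagreements of [1] are
$$\xi_j=\sum_{l\in\mathcal U_j}(y_j-y_l),\qquad j\in\mathcal O,$$
or $\xi=M(t)y$ in matrix form. The observer $\dot{\hat x}_j=f(\hat x_j)-\phi(\xi_j)$ has error dynamics
$$\dot y_j=d_j(t)-\phi(\xi_j),\qquad j\in\mathcal O, \tag{1}$$
with $d_j=f(\hat x_j)-f(x)-\omega$. We regard $d$ as a bounded measurable disturbance.

**Assumption 1.** $\phi\in\mathcal C^1$, $\phi(0)=0$, and $1\le\phi'\le\Lambda$.

A different lower slope amounts to a change of time unit. An *arrival* is the entry of an agent into $\mathcal O$. Arrivals are initialized as in [1, Remark 7].

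**Assumption 2.** An agent arriving at time $t$ has an in-neighbor in $\mathcal S(t)$ or in $\mathcal O(t^-)$. It copies $x$ or the estimate, respectively, from one such in-neighbor. Continuing members keep their estimates.

Assumptions 1 and 2 are in force throughout. All results hold for every rule that selects the in-neighbor.

### C. Problem formulation

A signal has *dwell time* $\tau\in[0,\infty]$ if its switching instants, together with $t=0$, are at least $\tau$ apart. Thus $\tau=\infty$ means a fixed graph. It has *arrival rate* $\nu\in(0,\infty]$ if each interval $(s,t]$ contains at most $N+\nu(t-s)$ arrivals. The value $\nu=0$ means that there are no arrivals.

**Definition 1.** The amplification $\Gamma(\tau,\nu)\in[0,\infty]$ is the least constant such that
$$\|y(t)\|\le\|y(0)\|+\Gamma(\tau,\nu)\operatorname*{ess\,sup}_{[0,t]}\|d\|$$
for all $t\geq 0$, all solutions of (1), and all signals with dwell time $\tau$ and arrival rate $\nu$.

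**Problem 1.** Determine how $\Gamma$ depends on $N$, $\Delta$, $\tau$ and $\nu$.

The answer will be expressed through
$$\Theta:=\Delta+\min\{1/\tau,\ \Delta N+\nu\}. \tag{2}$$

## III. Upper Bounds on the Amplification

### A. Comparison system and margins

Along a solution of (1), write $\phi(\xi_j)=w_j(t)\xi_j$ with piecewise continuous $w_j\in[1,\Lambda]$. Let $\Phi(t,s)$ be the transition matrix of
$$\dot z_j=-w_j(t)\sum_{l\in\mathcal U_j}(z_j-z_l),\qquad j\in\mathcal O, \tag{3}$$
with the same copying operations as that solution, and with $z_j=0$ for non-members. Both the flow and the copying have nonnegative matrices with row sums at most one. Hence $\Phi\ge0$ and $\|\Phi\|\le1$. By variation of constants,
$$\|y(t)\|\le\|y(0)\|+\int_0^t\|\Phi(t,s)\|\,ds\ \operatorname*{ess\,sup}_{[0,t]}\|d\|. \tag{4}$$

Fix $s$ and $\varepsilon>0$, and let $z(t)=\Phi(t,s)\mathbf 1$, so that $\|\Phi(t,s)\|=\max_jz_j(t)$. We compare $z$ with an envelope that tracks the worst agent in $\mathcal R$:
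$$\dot B=-B+\max_{l\in\mathcal R(t)}z_l,\qquad B(s)=1+\varepsilon .$$
Note that $B>0$. Define the *margins* of all $N$ agents, and their minimum over $\mathcal R$, by
$$\mu_j:=1-z_j/B,\qquad \lambda:=\min_{l\in\mathcal R}\mu_l .$$
Then $\dot B=-\lambda B$. Finally, let $m:=\Lambda N\min\{\Delta,N/2\}$, which is at least $N$.

**Lemma 1.** All margins lie in $(0,1]$, and
$$\|\Phi(t,s)\|\le(1+\varepsilon)\exp\Big(-\int_s^t\lambda\Big). \tag{5}$$
Between switches, every member satisfies
$$\dot\mu_j\ge(\mu_{\pi(j)}-\lambda)-m_j\mu_j, \tag{6}$$
where $\mu_{\pi(j)}-\lambda\ge0$, $m_j(t)\ge0$ and $\sum_{j\in\mathcal O}m_j\le m$.

*Proof:* See Appendix A.

### B. Bounds without a dwell time

The rate $\lambda$ can be arbitrarily small at a given instant. When it is small, however, the margins drop steeply somewhere along a path of at most $p$ edges, and (6) forces some margin to grow at a large relative rate. The total relative rate at which margins shrink is at most $m$. Therefore $\lambda$ cannot be small most of the time.

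**Lemma 2.** Let $G:=(1+m/p)^p$. If there are no arrivals, then $\|\Phi(t,s)\|\le4e^{-(t-s)/G}$. Moreover,
$$\Gamma(0,0)\le G+p+p\ln(1+G/p).$$

*Proof:* See Appendix B.

**Remark 1.** With $\mathcal S$ as the set of leaders, (3) is the standard leader-follower consensus protocol. Lemma 2 thus gives a convergence time polynomial in $N$ under arbitrary directed switching, provided that every follower is within a fixed number of hops of a leader at each instant.

An arrival can lower a margin by an arbitrary factor. Replacing the logarithm by a bounded potential limits its effect.

**Lemma 3.** For $\nu<\infty$, $\ \Gamma(0,\nu)\le p+2(1+4m+2p\nu)^p$.

*Proof:* See Appendix C.

### C. Bound with a dwell time

**Lemma 4.** For $0<h\le\min\{\tau,1/2\}$,
$$\Gamma(\tau,\infty)\le4h+(p+1)!\,e^{2\Lambda\Delta h}h^{-p}.$$

*Proof:* See Appendix D.

## IV. Worst-Case Switching Topologies

### A. Rotating relay chains

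All lower bounds use one family of graphs, with integer parameters $1\le D\le\Delta$ and $q\ge1$. The agents are $i$, a fixed set $\mathcal S$ of its out-neighbors, $q$ *chains* of $p$ agents each, and a *pool* of at least $D$ remaining agents. At any time one chain is *active*, and each other chain is *idle* or *absent*. Besides the edges from $i$ to $\mathcal S$, the edges are as follows.

- The first agent of the active chain receives from one agent of $\mathcal S$. Each later agent receives from its predecessor. The last agent is called the *tip*.
- All pool agents and all agents of idle chains receive from the tip.
- All agents of active and idle chains also receive from $D-1$ pool agents.
- Each agent of an absent chain receives from one pool agent only.

In-degrees are at most $D$. The tip is at distance $k-1$ from $i$, the pool and the idle chains are at distance $k$, and absent chains are at distance $k+1$. For $D=1$, each graph is a spanning tree.

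We use three schedules, the last two with a switching period $\theta>0$:

- **(a)** $q=1$, with no switching.
- **(b)** $q\ge2$. The chains are active in cyclic order, and idle otherwise.
- **(c)** $q=3$. Each chain is in turn idle, active and absent, with one chain in each role.

Schedules (a) and (b) have no arrivals. Schedule (c) has $p$ arrivals per switch, and each arriving agent receives only from previous members, so Assumption 2 can be met.

### B. Error growth

Let $y(0)=0$, and give all members the same disturbance $d$. The pool agents then share one error $y_P$. Their disagreement is $u_*:=y_P-y_{\rm tip}$, so
$$\dot y_P=d-\phi(u_*). \tag{7}$$
The schedules keep $u_*$ small, which hides the error from the pool.

**Lemma 5.** Let $d=\eta$ or $d=\eta+\phi(u_*)$, with a constant $\eta>0$. Then $0\le y_j\le y_P$ for all $j$. As long as $y_P\le Y$, the three schedules satisfy, respectively:

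- (a) $u_*\le YD^{-p}$;
- (b) $u_*\le Ye^{b\theta}(\Lambda/b)^p$ for every $0<b\le D(q-1)$;
- (c) $u_*\le Y(\Lambda\varsigma)^p/p!$, where $\varsigma\le\theta$ is the time since the current chain became active.

*Proof:* See Appendix E.

**Lemma 6.** Let $N\ge8k$, $\Theta<\infty$, $D=\lceil\Delta/8\rceil$, $|\mathcal S|=2D$, and $c:=(2e\Lambda)^{-1}(64p\Lambda)^{-p}$. One of the schedules has dwell time $\tau$, arrival rate $\nu$, and the following property. For every $Y>0$ and $t^*\ge2c\Theta^p$, some common disturbance with $0\le d\le Y/(c\Theta^p)$ gives $0\le y_j\le Y$ on $[0,t^*]$ and $y_P(t^*)=Y$.

*Proof:* See Appendix F.

## V. Worst-Case Amplification

**Theorem 1.** Let $k\ge3$, $N\ge8k$, $1\le\Delta\le N-1$ and $\tau,\nu\in[0,\infty]$. Under Assumptions 1 and 2, there are constants $c,C>0$, depending only on $k$ and $\Lambda$, such that
$$c\,\Theta^{k-2}\le\Gamma(\tau,\nu)\le C\,\Theta^{k-2}.$$
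In particular, $\Gamma(\tau,\nu)=\infty$ exactly when $\tau=0$ and $\nu=\infty$.

*Proof:* Suppose first that $\Theta<\infty$. The lower bound is Lemma 6. If $1/\tau\le\Delta N+\nu$, apply Lemma 4 with $h=\min\{\tau,1/(2\Delta)\}$. Since $1/h\le2\Theta$,
$$\Gamma(\tau,\nu)\le2+(p+1)!\,e^{\Lambda}(2\Theta)^p .$$
Otherwise $\Theta\ge\Delta N+\nu$, and Lemma 3 gives
$$\Gamma(\tau,\nu)\le p+2(1+4\Lambda+2p)^p\,\Theta^p .$$
As $\Theta\ge1$, the upper bound follows. Finally, $\Gamma(0,\infty)\ge\Gamma(\tau,\infty)\ge c\tau^{-p}$ for every $\tau>0$, so $\Gamma(0,\infty)=\infty$. ∎

For fixed $k$, Theorem 1 shows that switching slower than once per $1/\Delta$ time units costs only a constant factor. Faster switching increases the amplification until $1/\tau$ reaches $\Delta N+\nu$, after which it saturates.

**Theorem 2.** Let $\phi(\xi)=\xi$, fix $k\ge3$, and let Assumption 2 hold.

(i) $\Gamma(\infty,0)\le1+\Delta+\dots+\Delta^{p}$, with equality if $N\ge k+\Delta$.

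(ii) If $N\to\infty$ and $\Delta=o(N)$, then
$$\Gamma(0,0)=(1+o(1))\,(\Delta N/p)^p .$$
If $N\to\infty$ and $\Delta=N-1$, then
$$(1-o(1))\Big(\frac{N^2}{4p}\Big)^p\le\Gamma(0,0)\le(1+o(1))\Big(\frac{N^2}{2p}\Big)^p .$$

(iii) If $N\ge3k-3$ and $0<\tau\le1/2$, then
$$(k-1)!\,\tau^{-p}\le\Gamma(\tau,\infty)\le e^{2\Delta\tau}(k-1)!\,\tau^{-p}+4\tau .$$

*Proof:* Take $\Lambda=1$, and $|\mathcal S|=1$ in the constructions.

(i) On a fixed graph, $e^{-Mt}$ is nonnegative and decays by Lemma 2. The amplification of that graph is therefore the largest entry $Y$ of $y=M^{-1}\mathbf 1$, approached with $d\equiv\mathbf 1$. Put $u_j=Y-y_j\ge0$, so that $u=Y$ on $\mathcal S$. Row $j$ of $My=\mathbf 1$ reads $\sum_{l\in\mathcal U_j}(u_l-u_j)=1$, whence
$$u_{\pi(j)}\le1+\Delta u_j .$$
Starting from a member with $u_j=0$, at most $p+1$ parent steps lead to $\mathcal S$. This proves the bound. In schedule (a) with $D=\Delta$, every step is an equality.

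(ii) The upper bounds follow from Lemma 2. For the lower bounds, use schedule (b) with $q=\lfloor(N-2-D)/p\rfloor$, $\theta\geq\tau$ and $d=\eta+u_*$. By (7), $y_P=\eta t$. By Lemma 5, $y_P$ reaches $1$ while $0\le d\le\eta+e^{b\theta}b^{-p}$. Letting $\eta\downarrow0$ and $\theta\downarrow\tau$ gives
$$\Gamma(\tau,0)\ge b^pe^{-b\tau},\qquad 0<b\le D(q-1). \tag{8}$$
Now set $\tau=0$ and $b=D(q-1)$, with $D=\Delta$ in the first case and $D=\lfloor N/2\rfloor$ in the second.

(iii) The upper bound is Lemma 4 with $h=\tau$. For the lower bound, use schedule (c) with $D=1$, $\theta=\tau$ and $d\equiv1$. Suppose $Y:=\sup y_P$ is finite. By (7) and Lemma 5, $y_P$ increases by at least $\tau-Y\tau^{p+1}/(p+1)!$ in every period. This quantity cannot be positive, so $Y\ge(p+1)!\,\tau^{-p}$. ∎

**Remark 2.** Part (i) is the usual hitting-time recursion and serves as a baseline. It already gives
$$\sigma_{\min}(M)\ge N^{-1/2}(1+\Delta+\dots+\Delta^{k-2})^{-1},$$
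which for fixed $k$ replaces the bound of [1, Prop. 1] by a polynomial one.

**Remark 3.** Edge selection is proposed as future work in [1]. Consider arbitrary switching without arrivals and without a degree bound. Keeping only the parent edge of each member lowers the worst case from order $N^{2k-4}$ to order $N^{k-2}$. No rule that deletes edges and preserves $\mathcal O$ achieves a lower order, because the lower bound for $\Delta=1$ is attained on trees.

**Remark 4.** The directions of the edges are essential. On an undirected graph, the Cauchy–Schwarz inequality along a shortest path gives $y^\top My\ge\|y\|_2^2/((k-1)N)$. With $\mathcal O$ constant, the undisturbed linear observer then converges at rate at least $1/((k-1)N)$ under any switching.

## VI. Gain Threshold for the k-Hop PPSO

Consider the observer of [1] with a constant gain $\kappa>0$ and a single funnel $\rho\in\mathcal C^1$, $0<\rho\le\bar\rho$, that is never reset:
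$$\dot{\hat x}_j=f(\hat x_j)-\frac{\kappa}{\rho}\,\Upsilon'\Big(\frac{\xi_j}{\rho}\Big)\Upsilon\Big(\frac{\xi_j}{\rho}\Big),\qquad\Upsilon(\zeta)=\ln\frac{1+\zeta}{1-\zeta}. \tag{9}$$
In [1], $\kappa=1$. The observer is defined only while $|\xi_j|<\rho$ for all members, and a switch can violate this instantly.

Let the signal have dwell time $\tau_0$ and arrival rate $\nu_0$. In this section, $\Theta$ is evaluated at
$$\tau=4\kappa\tau_0/\bar\rho^2,\qquad\nu=\bar\rho^2\nu_0/(4\kappa),$$
and $c,C$ are the constants of Lemma 6 and Theorem 1 for $\Lambda=3$.

**Theorem 3.** Let $k\ge3$, $N\ge8k$, $\Omega>0$, and let Assumption 2 hold.

(i) Suppose that $|f(\hat x)-f(x)-\omega|+|\dot\rho|\le\Omega$ whenever $|\hat x-x|\le\bar\rho$. If $\|y(0)\|<\rho(0)/(8\Delta)$ and
$$\kappa\ge2C\,\Delta\,\bar\rho\,\Omega\,\Theta^{k-2},$$
then the solution of (9) exists for all $t\ge0$, with $\|\xi\|<\rho/2$ and $\|y\|<\rho/(4\Delta)$.

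(ii) Let $\Delta\ge2$, $\tau_0<\infty$, $f=0$ and $\rho\equiv\bar\rho$. If
$$\kappa\le\frac{c}{16}\,\Delta\,\bar\rho\,\Omega\,\Theta^{k-2},$$
then there are an admissible signal and an input with $|\omega|\le\Omega$ for which the observer, started from $y(0)=0$, has $\|\xi\|\ge\rho$ immediately after a switch.

*Proof:* We have $\Upsilon'\Upsilon=4\varphi$, where $\varphi(\zeta)=\operatorname{artanh}(\zeta)/(1-\zeta^2)$. On $[-\frac12,\frac12]$,
$$\varphi'(\zeta)=\frac{1+2\zeta\operatorname{artanh}\zeta}{(1-\zeta^2)^2}\in[1,3].$$
Let $\phi$ equal $\varphi$ on this interval, and extend it by its tangent lines. Introduce $\bar y=y/\rho$ and the time $s=\int_0^t4\kappa/\rho^2$. While $\|M\bar y\|\le1/2$, (9) becomes
$$\frac{d\bar y_j}{ds}=d_j-\phi\big((M\bar y)_j\big),\qquad d_j=\frac{\rho}{4\kappa}\big(f(\hat x_j)-f(x)-\omega-\dot\rho\,\bar y_j\big).$$
This is (1) with $\Lambda=3$. Since $ds/dt\ge4\kappa/\bar\rho^2$, the signal has dwell time $\tau$ and arrival rate $\nu$ in the new time.

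(i) As long as $\|\bar y\|\le1/(4\Delta)$, we have $\|M\bar y\|\le2\Delta\|\bar y\|\le1/2$ for every admissible graph, and $\|d\|\le\bar\rho\,\Omega/(4\kappa)$. Theorem 1 then gives
$$\|\bar y\|\le\|\bar y(0)\|+\frac1{8\Delta}<\frac1{4\Delta}.$$
Switches do not increase $\|\bar y\|$, so the level $1/(4\Delta)$ is never reached. The solution stays away from the funnel boundary and extends to all $t\ge0$.

(ii) If $\Theta=\infty$, replace $\tau_0=0$ by a positive value so small that the hypothesis still holds. Apply Lemma 6 to $\bar y$ with $Y=1/(2D)\le4/\Delta$. Take for $t^*$ a late switching instant of the schedule, or any late time in schedule (a). The required disturbance satisfies
$$0\le d\le\frac{4}{c\Delta\Theta^p}\le\frac{\bar\rho\,\Omega}{4\kappa},$$
so it is produced by the admissible input $\omega=-4\kappa d/\bar\rho$. Before $t^*$, we have $\|M\bar y\|\le DY=1/2$, so (9) follows this trajectory.

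At $t^*$, switch instead to the graph in which $i$ transmits to $\mathcal S$, every agent of $\mathcal S$ transmits to every current member, and there are no other edges. The in-degrees are at most $2D\le\Delta$, and no agent arrives. Each pool agent now has $\xi_j/\rho=2DY=1$. ∎

Since $\Theta$ is nonincreasing in $\kappa$, the two parts locate the critical gain up to a factor depending only on $k$. For $\tau_0=\nu_0=0$, it has order $\bar\rho\,\Omega\,\Delta^{k-1}N^{k-2}$. For $\tau_0=0$ and $\nu_0=\infty$, no gain suffices.

**Remark 5.** Part (i) needs no synchronized funnel resets, but it does need the bound $\Omega$, which the design in [1] does not. Part (ii) shows that, for (9) with a constant funnel, the gain must depend on $\Omega$. It makes no claim about observers that reset their funnels.

## VII. Numerical Example

Take the linear observer with $N=303$, $k=5$ and $\Delta=1$. Evaluating Theorem 2, Lemmas 2 and 4, and (8) with $q=100$ gives the following bounds on $\Gamma$.

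| Dwell time $\tau$ | Arrival rate $\nu$ | Lower bound | Upper bound |
|---|---|---|---|
| $\infty$ | $0$ | $4$ | $4$ |
| $0.1$ | $0$ | $1{,}344$ | $29{,}315$ |
| $0.1$ | $\infty$ | $24{,}000$ | $29{,}315$ |
| $0$ | $0$ | $970{,}299$ | $1{,}061{,}250$ |
| $0$ | $\infty$ | $\infty$ | $\infty$ |

Each tree on its own amplifies disturbances by at most $4$. Switching among such trees, with the same members throughout, can amplify them by about $10^6$, and the two bounds on this value differ by less than ten percent.

## VIII. Conclusions

For fixed $k\ge3$, $N\ge8k$, and corrections with slope in $[1,\Lambda]$, the worst-case amplification of a $k$-hop observer has order $\Theta^{k-2}$, with $\Theta$ given by (2). Changes of links alone cost at most a polynomial factor in $N$. Unbounded amplification requires both arbitrarily fast switching and an unbounded arrival rate. The same quantity governs the gain of a $k$-hop PPSO whose funnel is not reset.

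Two questions remain open. Without a degree bound, Theorem 2(ii) fixes the leading constant only within a factor $2^{k-2}$. In addition, all members here use the same correction, and gains that depend on the distance from the observed agent might lower the exponent.

## Appendix

### A. Proof of Lemma 1

Between switches, (3) and $\dot B=-\lambda B$ give
$$\dot\mu_j=w_j\sum_{l\in\mathcal U_j}(\mu_l-\mu_j)-\lambda(1-\mu_j).$$
The margins are at most $1$ because $z\ge0$, and they are positive at time $s$.

While they are all positive, the last term is at least $-\lambda$. The parent contributes at least $\mu_{\pi(j)}-\Lambda\mu_j$. Any other $l\in\mathcal U_j$ contributes at least $0$ if $\mu_l\ge\mu_j$, and at least $-\Lambda\mu_j$ otherwise. This gives (6) with
$$m_j=\Lambda\big(1+|\{l\in\mathcal U_j\setminus\{\pi(j)\}:\mu_l<\mu_j\}|\big)\le\Lambda\Delta .$$
Agents of $\mathcal S$ have margin $1$ and are never counted in this set, and each unordered pair of members is counted at most once. With $n=|\mathcal O|<N$,
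$$\sum_jm_j\le\Lambda\min\{\Delta n,\ n(n+1)/2\}\le m .$$

Since $\pi(j)\in\mathcal R$, we have $\mu_{\pi(j)}\ge\lambda$. Hence $\dot\mu_j\ge-m\mu_j$, and no margin reaches zero between switches. At a switch, a margin is unchanged, set to $1$, or set to another margin. All margins therefore stay positive. This means $z_j<B$, which gives (5). ∎

### B. Proof of Lemma 2

Let $W=\sum_{j=1}^N\ln\mu_j\le0$ and $L=\ln(1+1/\varepsilon)$. Then $W(s)\ge-NL$. Without arrivals, $W$ can only jump upward.

At a given time, follow parents from an agent of $\mathcal R$ with the least margin. This gives a path
$$v_0\to\dots\to v_r,\qquad r\le p,\quad v_0\in\mathcal S,\quad\mu_{v_0}=1,\quad\mu_{v_r}=\lambda, \tag{10}$$
all of whose agents lie in $\mathcal R$. Divide (6) by $\mu_j$, sum over the members, and discard the nonnegative terms of agents off the path. Since $\lambda\le\mu_{v_a}$,
$$\dot W\ge\sum_{a=1}^r\Big(\frac{\mu_{v_{a-1}}}{\mu_{v_a}}-1\Big)-m\ge p\,(\lambda^{-1/p}-1)-m .$$
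The last step applies the arithmetic–geometric mean inequality to the $r$ ratios, whose product is $1/\lambda$, together with $p-r$ ones.

Integrating over $[s,t]$, with $T=t-s>0$, gives
$$\frac1T\int_s^t\lambda^{-1/p}\le\Big(1+\frac mp\Big)\Big(1+\frac{NL}{(m+p)T}\Big).$$
Now use Jensen's inequality for the convex decreasing function $\zeta\mapsto\zeta^{-p}$, then $(1+\zeta)^{-p}\ge1-p\zeta$ and $N\le m$:
$$\int_s^t\lambda\ge\frac TG\Big(1+\frac{NL}{(m+p)T}\Big)^{-p}\ge\frac{T-pL}{G}.$$
By (5),
$$\|\Phi(t,s)\|\le\min\big\{1,\ (1+\varepsilon)e^{-(T-pL)/G}\big\}.$$
Taking $\varepsilon=1$ and using $G\ge1+m>p$ proves the decay estimate. The integral of the right side over $T\ge0$ is at most $pL+(1+\varepsilon)G$. Taking $\varepsilon=p/G$ and using (4) proves the bound on $\Gamma$. ∎

### C. Proof of Lemma 3

Let $\beta=1+4m+2p\nu$, and define
$$W=\sum_{j=1}^N\sum_{a=1}^p\min\{1,\beta^a\mu_j\}\in[0,pN].$$
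Departures do not decrease $W$, and each arrival decreases it by at most $p$.

Let $\psi(\mu)$ be the sum of $\beta^a$ over those $a\in\{1,\dots,p\}$ with $\beta^a\mu<1$. Since $\beta\ge2$, summing a geometric series gives $\mu\psi(\mu)\le2$. Almost everywhere $\dot W=\sum_j\psi(\mu_j)\dot\mu_j$, because $\dot\mu_j=0$ almost everywhere on each level set of $\mu_j$. By (6),
$$\dot W\ge\sum_{j\in\mathcal O}\psi(\mu_j)(\mu_{\pi(j)}-\lambda)-2m,$$
and each summand is nonnegative.

Let $E\subset[s,t]$ be the set of times at which $\lambda<\beta^{-p}$. At such a time, the path (10) has a first index $a\ge1$ with $\mu_{v_a}<\beta^{-a}$. The summand of $v_a$ is at least
$$\beta^a(\beta^{1-a}-\beta^{-p})\ge\beta-1 .$$
With $T=t-s$, integration gives
$$(\beta-1)|E|\le pN+2mT+p(N+\nu T).$$
Since $\beta-1=2(2m+p\nu)\ge4N$, we obtain $|E|\le(T+p)/2$. Thus $\int_s^t\lambda\ge(T-p)/(2\beta^p)$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ in (5),
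$$\|\Phi(t,s)\|\le\min\{1,\ e^{-(T-p)/(2\beta^p)}\}.$$
The integral of the right side over $T\ge0$ is $p+2\beta^p$, and (4) applies. ∎

### D. Proof of Lemma 4

Cut each interval between switches into pieces of length $\ell\in[h,2h)$, so that $\ell\le1$. On one piece, start (3) from $\mathbf 1$. Then
$$\frac{d}{dt}(1-z_j)\ge(1-z_{\pi(j)})-\Lambda\Delta(1-z_j),$$
and $1-z=1$ on $\mathcal S$. By induction on $a$, a member at distance $a+1\le p+2$ from $i$ ends the piece with
$$1-z_j\ge e^{-\Lambda\Delta\ell}\frac{\ell^a}{a!}\ge\frac\ell H,\qquad H:=(p+1)!\,e^{2\Lambda\Delta h}h^{-p}.$$
The transition matrix of the piece therefore has norm at most $e^{-\ell/H}$.

An interval of length $T$ contains complete pieces of total length at least $T-4h$, and all other factors of $\Phi$ have norm at most one. Hence $\|\Phi\|\le\min\{1,e^{-(T-4h)/H}\}$, and (4) gives the claim. ∎

### E. Proof of Lemma 5

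In a chain that is not absent, let $u_a$ be $y_P$ minus the error of its $a$-th agent, and put $u_0=y_P$. For the active chain, $u_p=u_*$. From (1) and (7),
$$\begin{aligned}\dot u_a&=\phi(u_{a-1}-Du_a)-\phi(u_*)&&\text{(active)},\\ \dot u_a&=\phi(u_*-Du_a)-\phi(u_*)&&\text{(idle)}.\end{aligned} \tag{11}$$

*Ordering.* We claim that $u_0\ge u_1\ge\dots\ge u_p\ge0$ in every such chain. These inequalities define a polyhedral cone, and between switches the vector field is Lipschitz. By Nagumo's theorem [12], the cone is invariant if, at each of its points, every constraint holding with equality has nonnegative derivative. There are three cases.

- If $u_0=u_1$, the first agent has error $0$ and its in-neighbors have nonnegative errors. Its error has derivative at least $d>0$.
- If $u_a=u_{a+1}$ with $1\le a<p$, then (11) and $u_{a-1}\ge u_a$ give $\dot u_a\ge\dot u_{a+1}$.
- If $u_p=0$, then $\dot u_p=\phi(u_{p-1})\ge0$ in the active chain, and $\dot u_p=0$ in an idle chain.

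Switches in schedule (b) do not change the errors.

In schedule (c), the idle chain always has $u_1=\dots=u_p=0$. This holds initially and is preserved by (11). At a switch, that chain becomes active. The in-neighbors of the arriving agents are the new tip and pool agents, all of which have error $y_P$. Thus the new idle chain starts with $u_1=\dots=u_p=0$, whichever in-neighbors are copied.

The ordering follows, and with it $0\le y_j\le y_P$. By (11) and Assumption 1,
$$\dot u_a\le\Lambda u_{a-1}\ \ \text{(active)},\qquad\dot u_a\le-Du_a\ \ \text{(idle)}. \tag{12}$$

*Schedule (a).* If $u_{a-1}\le YD^{1-a}$, then (11) gives $\dot u_a\le0$ whenever $u_a\ge YD^{-a}$. By induction, $u_a\le YD^{-a}$.

*Schedule (b).* Suppose a chain becomes active with $u_a\le Y(\Lambda/b)^a$ for all $a$. This holds at its first activation, when $u_1=\dots=u_p=0$. By (12) and induction on $a$, after an active time $\varsigma\le\theta$,
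$$u_a\le Y(\Lambda/b)^ae^{b\varsigma}.$$
The chain is then idle for a time $(q-1)\theta$, which multiplies each $u_a$, $a\ge1$, by at most $e^{-D(q-1)\theta}\le e^{-b\theta}$. The supposition thus holds at its next activation.

*Schedule (c).* Each activation starts from $u_1=\dots=u_p=0$, so (12) gives $u_a\le Y(\Lambda\varsigma)^a/a!$. ∎

### F. Proof of Lemma 6

There is room for $q=\lfloor(N-1-3D)/p\rfloor$ chains, and unused agents join the pool. Since $D\le(N+6)/8$ and $2p\le N/4-4$,
$$(q-1)p\ge N-3D-2p\ge3N/8 .$$
Hence $q\ge4$ and $D(q-1)\ge3\Delta N/(64p)$.

By (2), at least one of $\Delta$, $\min\{1/\tau,\Delta N\}$ and $\min\{1/\tau,\nu\}$ is at least $\Theta/3$.

- In the first case, use schedule (a), for which $1/D\le24/\Theta$.
- In the second case, use schedule (b) with $b=1/\theta=\Theta/(64p)$. Then $\theta\ge\tau$ and $b\le D(q-1)$.
- In the third case, use schedule (c) with $\theta=3p/\Theta\ge\max\{\tau,p/\nu\}$. An interval of length $T$ contains at most $p(1+T/\theta)\le N+\nu T$ arrivals.

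In all cases, as long as $y_P\le Y$, Lemma 5 gives
$$\phi(u_*)\le e\Lambda Y(64p\Lambda/\Theta)^p=\frac{Y}{2c\Theta^p}.$$
Choose $d=\eta+\phi(u_*)$ with $\eta=Y/t^*\le Y/(2c\Theta^p)$. By (7), $y_P=\eta t$, and all assertions follow. ∎

## References

[1] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies," arXiv:2610.28094, 2026.

[2] T. Zaccherini, S. Liu, and D. V. Dimarogonas, "Control of multi-agent systems under STL specifications based on prescribed performance observers," arXiv:2604.22315, 2026.

[3] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

[4] J. Ni, X. Huang, and Y. Song, "Prescribed performance control of nonlinear multi-agent systems under switching topologies: An indirect and singularity-free approach," *IEEE Trans. Autom. Control*, 2025.

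[5] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226, 2011.

[6] D. Angeli and P.-A. Bliman, "Tight estimates for convergence of some non-stationary consensus algorithms," arXiv:0706.0630, 2007.

[7] C. Cicolani, E. Continelli, and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263, 2026.

[8] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[9] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world (cover time of a simple random walk on evolving graphs)," in *Proc. ICALP*, 2008.

[10] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[11] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

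[12] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.
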